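# Price-indexed shortfall penalties in uncertain power markets: a complexity dichotomy and a sharp approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Shanbhag and Kim proposed charging each generator in a two-settlement Cournot market the conditional value-at-risk (CVaR) of its supply shortfall, and showed that the resulting game is monotone. Their charge does not depend on the decisions of rivals. We ask whether it can be indexed to the real-time price. We work at a single node, with deterministic linear demand, zero costs and $n$ equally likely wind scenarios. Fix any nonconstant, nondecreasing, piecewise affine tariff, any penalty weight $\kappa>0$, and any finite mixture of CVaRs other than the mean. Then computing an approximate equilibrium is PPAD-complete, and the equilibrium set can have exponentially many components. If the tariff is constant, or if risk is measured by the mean and $\kappa$ times the tariff's largest slope is at most one, the equilibrium is unique and can be approximated in polynomial time. We also determine how closely equilibria can be located. If the tariff varies by $\Delta$, then $O(1/\gamma)$ efficiently computable points cover the forward positions of all equilibria within $(\frac12+\gamma)\kappa\Delta$ in the maximum norm. At radius $(\frac12-\gamma)\kappa\Delta$, exponentially many points can be needed and locating even one equilibrium is PPAD-hard. These last two bounds hold for capped tariffs, small $\kappa$ and confidence level $1-1/n$.

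**Keywords:** stochastic Nash games; conditional value-at-risk; forward markets; PPAD; inapproximability

## 1. Introduction

A wind generator that sells more in the forward market than it can later produce leaves the system operator to cover the difference. Kannan, Shanbhag and Kim [8] proposed that the generator pay for this exposure in advance, through a CVaR [12] of its shortfall. They showed that equilibria of the resulting game can be obtained from a monotone variational inequality, and built scalable schemes on that property.

In their computations, each missing unit is valued at a fixed rate $\chi$. Their concluding section notes that monotonicity is obtained for risk measures that are unaffected by competitors. Replacement power, however, is bought at the real-time price, which competitors do affect. It is therefore natural to replace $\chi$ by a tariff $q(p)$ that follows this price.

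One might expect a slight indexation to be a harmless perturbation. We show that it is not. Each firm still has a unique, easily computed best response, but finding an equilibrium becomes as hard as finding a Brouwer fixed point.

### 1.1 A motivating example

Two wind farms face three equally likely scenarios, with availabilities $(0,6)$, $(6,0)$ and $(2,2)$. Real-time inverse demand is $6-y_1-y_2$. Shortfalls are valued at the real-time price, and each firm pays $\kappa$ times its largest loss, which is the CVaR at level $2/3$.

For forward positions $x_1,x_2\in(2,6)$, the three real-time prices are $(6-x_2)/2$, $(6-x_1)/2$ and $2$. Firm 1 therefore pays

$$\kappa\max\{(6-x_2)x_1/2,\ 2(x_1-2)\},$$

and firm 2 pays the symmetric amount.

Let $u=2\kappa/(4+\kappa)$, and let forward inverse demand be $\frac{40}{3}+2\kappa-u-x_1-x_2$. When $x_1+x_2=8$, the forward price exceeds the expected real-time price by $4+2\kappa-u$. A position is optimal when it equals this premium less a subgradient of the penalty (Lemma 2.2). This condition holds for both firms at each of

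$$(4,4),\qquad(4+u,\,4-u),\qquad(4-u,\,4+u).$$

So there are at least three equilibria for every $\kappa>0$.

At $(4,4)$, each firm sits where its two losses are tied. A unit change in the rival's position moves this tie, to first order, by two units. That gain does not shrink with $\kappa$, and our lower bounds exploit it.

### 1.2 Outline and contributions

Risk aversion is known to produce multiple market equilibria [1,6]. In particular, Gérard, Leclère and Philpott [6] give a price-taking market with three equilibria, in which a producer's decision can sit at a tie between scenario payoffs. Pang, Sen and Shanbhag [9] study two-stage games whose risk terms depend on rivals, and develop best-response schemes for them.

On the complexity side, strongly concave games are PPAD-hard in general [11]. Gangwani and Sinha [5] prove PPAD-completeness for mixed equilibria of finite games with coherent risk measures, a setting that is already hard under risk neutrality. Hajiaghayi and Mahdavi [7] prove hardness for Cournot competition across many markets, with demand polynomials of degree at least four and costs that couple the markets.

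Our markets have one node, linear demand and no costs, and they are tractable when the tariff is constant. We know of no earlier hardness result for risk-averse forward contracting in such markets. We make three contributions, all for the single-node model of Section 2.

#### 1.2.1 *A complexity dichotomy*

Suppose that $\kappa$ times the largest slope of the tariff is at most one. Among finite mixtures of CVaRs, equilibrium computation is polynomial if the tariff is constant or the risk measure is the mean. It is PPAD-complete in every other case (Theorem 4.3). The hardness statement holds for all $\kappa>0$.

#### 1.2.2 *A sharp approximation threshold*

Best responses under a constant tariff yield a short list of points that covers all equilibria within slightly more than $\kappa\Delta/2$. For capped tariffs, small $\kappa$ and the worst-case CVaR, the constant $1/2$ cannot be lowered. One obstruction is computational and the other is unconditional (Theorem 4.4).

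#### 1.2.3 *Risk aversion on profits*

The same construction shows that the market without penalties is PPAD-hard when firms maximize a fixed proper mixture of the mean and a CVaR of profit (Corollary 5.1).

Section 2 introduces the model, and Section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 discusses market design, and Section 6 concludes.

## 2. A two-settlement market with indexed penalties

### 2.1 Pricing and risk mechanisms

There are $g$ firms and $n$ equally likely scenarios. Firm $j$ chooses a forward position $x_j\ge0$ and outputs $y_j^\omega\in[0,c_j^\omega]$, where $c_j^\omega$ is its availability in scenario $\omega$. Given $a^0,a>0$, the forward and real-time prices are

$$p^0=a^0-\sum_jx_j,\qquad p^\omega=a-\sum_jy_j^\omega .$$

The payoff of firm $j$ is

$$\pi_j=p^0x_j+\alpha\,\mathbb E[p\,(y_j-x_j)]-\kappa\,R\big[q(p)(x_j-c_j)^+\big],\tag{1}$$

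where $\kappa>0$ and $\alpha\in(0,1]$. The discount factor $\alpha$ is needed only in Section 5. All data are rational, and $\|\cdot\|$ denotes the maximum norm. We assume the following throughout.

**Assumption 2.1.**

- (A1) $\sum_jc_j^\omega\le a$ for every $\omega$, so that real-time prices lie in $[0,a]$.
- (A2) The tariff $q:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and piecewise affine, with finitely many pieces. Its largest slope is $L$, and $\Delta:=q(a)-q(0)$.
- (A3) $R$ is a finite convex combination of measures $\mathrm{CVaR}_\tau$ with $\tau\in[0,1)$, where $\mathrm{CVaR}_0=\mathbb E$.

By (A3), there are weights $w_1\ge\dots\ge w_n\ge0$ with sum one such that

$$R[Z]=\sum_kw_kZ_{(k)},\qquad Z_{(1)}\ge\dots\ge Z_{(n)}.$$

In particular, $R$ is convex and monotone.

For $\alpha=1$, $q\equiv\chi$ and $R=\mathrm{CVaR}_\tau$, this is the game of [8] at a single node. There the operator has no decision to make, the shared constraint is redundant, and the slope condition of [8] holds.

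An *$\varepsilon$-equilibrium* is a feasible profile at which no firm can gain more than $\varepsilon$ by changing $(x_j,y_j)$. In computational statements, $\varepsilon$ is given in binary.

### 2.2 Reduced equilibrium conditions

For $x\ge0$, let $P^\omega(x)$ be the unique solution of

$$p+\sum_j\min\{c_j^\omega,x_j+p\}=a.\tag{2}$$

It lies in $[0,a]$ by (A1). Define the forward premium

$$T(x)=a^0-\sum_jx_j-\alpha\,\mathbb EP(x).$$

The function $P^\omega$ is continuous and piecewise affine. On a piece where $A$ is the set of firms below capacity, its gradient is $-\mathbf 1_A/(|A|+1)$. Hence

$$\|P(x)-P(x')\|\le\tfrac g{g+1}\|x-x'\|,\tag{3}$$

$$T(x)-T(x')=\sum_j\mu_j(x_j'-x_j)\quad\text{for some }\mu_j\in[\tfrac12,1].\tag{4}$$

For a vector $\chi\in\mathbb R^n_+$ of fixed rates, put

$$r_j(z;\chi)=\kappa R[\chi(z-c_j)^+],\qquad X_j(t;\chi)=\arg\min_{z\ge0}\big\{\tfrac12(z-t)^2+r_j(z;\chi)\big\}.$$

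In $z$, the function $r_j$ is convex, nondecreasing and piecewise affine with $O(n^2)$ pieces. Write $r_j'$ for its right derivative. Then $X_j(t;\chi)$ is the least $z\ge0$ with $z+r_j'(z;\chi)\ge t$. It is nondecreasing and 1-Lipschitz in $t$, and it is at most $t^+$.

**Lemma 2.2.** *Against any feasible decisions of its rivals, firm $j$ has a unique best response. It is characterized by*

$$y_j^\omega=\min\{c_j^\omega,x_j+p^\omega\},\qquad x_j=X_j\big(p^0-\alpha\mathbb Ep;\ q(p)\big),\tag{5}$$

*where the prices are those of the resulting profile. A decision at distance $d$ from the best response loses at least $\alpha d^2/(2n)$.*

*Proof.* Drop the index $j$. Let $A^0$ and $A^\omega$ be the demand intercepts less the rivals' quantities. By (A1), $A^\omega\ge c^\omega$. Define

$$\tilde\pi(x,y)=(A^0-x)x+\alpha\mathbb E[(A-y)(y-x)]-r(x;q(A-c)).$$

Since $q$ and $R$ are monotone, $\pi\le\tilde\pi$. Moreover,

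$$x^2+\alpha\mathbb Ey^2-\alpha x\mathbb Ey\ge\tfrac\alpha2(x^2+\mathbb Ey^2).$$

So $\tilde\pi$ is strongly concave, and it has a unique maximizer with the stated quadratic loss.

The optimality condition in $y$ is $y^\omega=\min\{c^\omega,(A^\omega+x)/2\}$, which is equivalent to the first equation in (5). It gives $y^\omega=c^\omega$ whenever $x\ge c^\omega$. Thus $\pi=\tilde\pi$ at the maximizer. It follows that this point is also the unique maximizer of $\pi$, with at least the same loss.

The optimality condition in $x$ is $x=X(p^0-\alpha\mathbb Ep;\,q(A-c))$. In scenarios with $c^\omega\le x$ we have $p^\omega=A^\omega-c^\omega$. In the others, the shortfall vanishes near $x$. Hence $r(\cdot\,;q(A-c))$ and $r(\cdot\,;q(p))$ agree near $x$, which gives the second equation in (5). The nonsmooth term of $\tilde\pi$ involves only $x$, so the two conditions are also sufficient. ∎

As in [2], a larger forward position raises real-time output. By (5), equilibria correspond one-to-one, through their forward positions, to fixed points of

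$$\Psi_j(x):=X_j\big(T(x);\,q(P(x))\big).$$

We also need an approximate version of this statement.

**Lemma 2.3.** *If $(x,y)$ is an $\varepsilon$-equilibrium and $\sigma=(2n\varepsilon/\alpha)^{1/2}$, then*

$$\|x-\Psi(x)\|\le6g\sigma+(8\kappa La^0g\sigma)^{1/2}.$$

*Proof.* By Lemma 2.2, each firm is within $\sigma$ of its best response $(x_j^*,y_j^*)$. Let $p_j^*$ and $t_j^*$ be the real-time prices and the premium after firm $j$ switches to that response.

Then $\|p_j^*-p\|\le\sigma$, so $|y_j^\omega-\min\{c_j^\omega,x_j+p^\omega\}|\le3\sigma$. The left side of (2) has slope at least one, so $\|p-P(x)\|\le3g\sigma$. Consequently,

$$\|p_j^*-P(x)\|\le4g\sigma,\qquad|t_j^*-T(x)|\le5g\sigma .$$

Now $x_j^*=X_j(t_j^*;q(p_j^*))$. Replacing $t_j^*$ by $T(x)\le a^0$ moves this point by at most $5g\sigma$. Replacing $q(p_j^*)$ by $q(P(x))$ then changes the minimized function by at most $e=4\kappa La^0g\sigma$ on $[0,a^0]$. This interval contains both minimizers, so by strong convexity they differ by at most $(2e)^{1/2}$. ∎

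## 3. Existence, uniqueness and location of equilibria

**Proposition 3.1 (Existence).** *An equilibrium exists, and finding an $\varepsilon$-equilibrium is in PPAD.*

*Proof.* By (5), best responses satisfy $x_j\le a^0$. The best-response map therefore sends the box $[0,a^0]^g\times\prod_{j,\omega}[0,c_j^\omega]$ to itself. It is exactly computable in polynomial time, because eliminating $y$ from $\tilde\pi$ leaves a concave univariate function with $O(n^2)$ quadratic pieces.

On this box, payoffs have a Lipschitz constant $\Lambda$ of polynomial bit length. By Lemma 2.2, moving the rivals by $d$ moves a best response by at most $(2n\Lambda d/\alpha)^{1/2}$. Brouwer's theorem now gives an equilibrium.

A point with fixed-point residual at most $\varepsilon/\Lambda$ is an $\varepsilon$-equilibrium. Finding a point of prescribed residual is in PPAD for maps that are polynomial-time computable and have such a modulus of continuity [4, Proposition 2.2]. ∎

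For fixed rates $\chi$, the map $t\mapsto T(X(t;\chi))$ is continuous and nonincreasing. It therefore has a unique fixed point $t(\chi)$, which bisection approximates in polynomial time. Put $x(\chi)=X(t(\chi);\chi)$. Then $x=\Psi(x)$ if and only if $x=x(q(P(x)))$.

**Lemma 3.2.** *Suppose that $d_-,d_+\ge0$ and*

$$-d_-\le r_j'(z;\hat\chi)-r_j'(z;\chi)\le d_+\quad\text{for all }j\text{ and }z\ge0.$$

*Then*

$$X(t-d_+;\chi)\le X(t;\hat\chi)\le X(t+d_-;\chi)\quad\text{for all }t,\tag{6}$$

$$t(\chi)-d_-\le t(\hat\chi)\le t(\chi)+d_+,\tag{7}$$

*and $\|x(\hat\chi)-x(\chi)\|\le d_-+d_+$.*

*Proof.* Inequality (6) follows from the description of $X_j$ as a least solution. If $t(\hat\chi)>t(\chi)+d_+$, then (6) gives $x(\hat\chi)\ge x(\chi)$. By (4), this implies $t(\hat\chi)\le t(\chi)$, a contradiction. The other half of (7) is symmetric. The last claim follows from (6), (7) and the Lipschitz property of $X_j$. ∎

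**Proposition 3.3 (Uniqueness).** *Suppose that $q$ is constant, or that $R=\mathbb E$ and $\kappa L\le1$. Then the equilibrium is unique, and an $\varepsilon$-equilibrium can be computed in polynomial time.*

*Proof.* If $q$ is constant, the map $x\mapsto x(q(P(x)))$ is constant.

If $R=\mathbb E$, then $r_j'(z;\chi)=\kappa\mathbb E[\chi\mathbf 1\{c_j\le z\}]$. Lemma 3.2 applies with $d_\pm=\kappa\mathbb E(\hat\chi-\chi)^\pm$ and gives

$$\|x(\hat\chi)-x(\chi)\|\le\kappa\|\hat\chi-\chi\|.$$

By (3), the same map is then a contraction with modulus $g/(g+1)$.

Iterating it, with bisection and rounding, reaches distance $d$ from the fixed point in time polynomial in the input size and $\log(1/d)$. The outputs given by (2) and (5) are then within $2d$ of equilibrium. Taking $d=\varepsilon/(4\Lambda)$ suffices. ∎

**Proposition 3.4 (A short cover).** *Let $\Delta>0$ and $\gamma\in(0,\frac12)$. In time polynomial in the input size and $1/\gamma$, one can compute $O(1/\gamma)$ vectors such that the forward positions of every equilibrium are within $(\frac12+\gamma)\kappa\Delta$ of one of them.*

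*Proof.* Let $\chi_0$ be the constant vector with entries $q(0)$. Let $x$ be the forward positions of an equilibrium, and put $\chi=q(P(x))$.

Suppose that $s$ scenarios satisfy $c_j^\omega\le z$. Order them as $\omega_1,\dots,\omega_s$ by decreasing loss just to the right of $z$. Then

$$r_j'(z;\chi)=\kappa\sum_{k\le s}w_k\chi^{\omega_k}.$$

The number $s$ does not depend on $\chi$. Hence

$$0\le r_j'(z;\chi)-r_j'(z;\chi_0)\le\kappa\Delta .$$

By (7), $t=T(x)$ lies in $[t(\chi_0),\,t(\chi_0)+\kappa\Delta]$. By (6),

$$\|x-X(t-\kappa\Delta/2;\chi_0)\|\le\kappa\Delta/2 .$$

Approximate $t(\chi_0)$ to within $\gamma\kappa\Delta$. Then list the vectors $X(\hat t-\kappa\Delta/2;\chi_0)$ as $\hat t$ runs over a grid of spacing $\gamma\kappa\Delta$ that covers this interval. ∎

## 4. Lower bounds

### 4.1 Threshold networks

We reduce from Pure-Circuit. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.

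- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [3, Theorem 2.1].

As an intermediate problem we use a variant of the threshold games of Papadimitriou and Peng [10]. A *threshold network* is a directed graph without loops. Each vertex $j$ has a set $I(j)$ of at most two in-neighbours and a threshold $h_j\in(0,1)$. Write $s_j=\sum_{i\in I(j)}\xi_i$. An *$\eta$-solution* is a vector $\xi$ with entries in $[-\eta,1+\eta]$ such that

$$s_j>h_j+\eta\ \Rightarrow\ \xi_j\le\eta,\qquad s_j<h_j-\eta\ \Rightarrow\ \xi_j\ge1-\eta .$$

The next lemma is a version of the reduction to threshold games in [3].

**Lemma 4.1.** *A Pure-Circuit instance can be converted in polynomial time into a threshold network such that, for every $\eta<1/6$, each $\eta$-solution yields a solution of the instance.*

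*Proof.* Read $\xi_j\le\eta$ as $0$, $\xi_j\ge1-\eta$ as $1$, and any other value as $\bot$. A vertex with threshold $1/2$ implements NOR if it has two inputs, and negation if it has one.

For PURIFY, feed the input to two new vertices with thresholds $1/3$ and $2/3$, and negate each of them. An input read as $0$ or $1$ is copied to both outputs. Any input is more than $\eta$ away from one of the two thresholds, so at least one output is read as $0$ or $1$. ∎

### 4.2 A market that solves a threshold network

**Constants.** Fix a nonconstant tariff $q$ and a number $\eta\le1/40$ whose reciprocal is a positive integer. Choose rational prices $0<p_-<p_+$, with $p_-$ interior to a piece of $q$ of slope $\theta>0$. Then $q(p_-)>0$. Define

$$\Delta_0=q(p_+)-q(p_-)>0,\qquad S=\frac{20\Delta_0}{\theta\eta},\qquad\hat c=\frac{S\Delta_0}{q(p_+)}<S .$$

Choose a rational $\rho>0$ such that $6\rho\le p_-$, $2\rho\le S-\hat c$, and $q$ is affine on $[p_--\rho,\,p_-+\rho]$. Put

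$$J=[S-\rho,S+\rho],\qquad\zeta_0=\min\Big\{\frac\rho8,\ \frac{\eta\Delta_0}{100\,\theta}\Big\}.$$

None of these constants depends on the network, on $\kappa$ or on $R$.

**Firms.** Take a network with $N$ vertices. Add isolated vertices of threshold $1/2$ until there are $g\ge\max\{4N/\eta,g_0\}$ vertices, where $g_0$ is a constant chosen below. Each vertex is a firm. Put $a=g(S+3\rho)$.

**Scenarios.** Suppose that $n$ and an index $k$ satisfy

$$n\ge2g+k-1,\qquad w_k>w_{k+1},\qquad\zeta:=\kappa w_k\Delta\le\zeta_0 .\tag{8}$$

The unit in which signals are measured is

$$\delta=\kappa\Delta_0(w_k-w_{k+1}).$$

There are $k-1$ *calm* scenarios, in which every capacity is zero. Each firm $j$ has two further scenarios $j^-$ and $j^+$, and the remaining scenarios are *fillers*. With $d_j=|I(j)|$, the capacities are as follows.

| Scenario | Designated capacities | Total shared equally by all other firms |
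|---|---|---|
| $j^-$ | $0$ for firm $j$; $S+p_-+2\rho$ for each $i\in I(j)$ | $a-(d_j+1)p_--d_jS-\delta h_j$ |
| $j^+$ | $\hat c$ for firm $j$ | $a-p_+-\hat c$ |
| filler | none | $a-p_+$ |

Choose $g_0$ so that $a\ge p_+$. Then $\Delta_0\le\Delta$, and so $0<\delta\le\zeta\le\rho/8$.

In each row, at least $g-3$ firms share a total that differs from $a$ by a bounded amount. We may therefore also choose $g_0$ so that every share lies in $[S+2\rho,S+4\rho]$. Total capacity in $j^-$ is $a-p_--\delta h_j+2d_j\rho\le a$, so (A1) holds.

**Forward demand.** With $W=w_1+\dots+w_{k-1}$, put

$$m=\kappa\big[Wq(a)+w_kq(p_+)+w_{k+1}q(p_-)\big].$$

Let $x^+=(S+\delta)\mathbf 1$, and choose $a^0$ so that $T(x^+)=m+S$. This value of $a^0$ is positive.

A vector of positions $x$ encodes the signals $\xi_j=(x_j-S)/\delta$.

**Lemma 4.2.** *Suppose that (8) holds.*

(a) *If $x\ge0$ and $\|x-\Psi(x)\|\le\eta\delta/100$, then $\xi$ is an $\eta$-solution of the network.*

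(b) *Suppose that all thresholds equal $1/2$. Let $b\in\{0,1\}^N$ be such that $b_j=1$ exactly when $b_i=0$ for all $i\in I(j)$. Then some equilibrium has $|\xi_j-b_j|\le\eta$ for every $j\le N$.*

*Proof.* **Step 1: prices.** For every $x$, the calm price is $a$. Suppose now that $x\in J^g$, and put

$$v_j=\frac{s_j-h_j}{d_j+1},$$

so that $|\delta v_j|\le\rho$. We claim that

$$P^{j^-}(x)=p_--\delta v_j,\qquad P^{j^+}(x)=p_+,\tag{9}$$

and that every filler has price $p_+$.

At these prices, $x_i+p\ge S+p_--2\rho\ge S+4\rho$ for every firm $i$. So all firms produce at capacity, except possibly the firms of $I(j)$ in scenario $j^-$. Those firms have $x_i+p\le S+p_-+2\rho$, so they produce $x_i+p$. Substitution in (2) confirms the claim.

**Step 2: penalties.** Let $x\ge0$ be arbitrary and let $\chi=q(P(x))$. At positions $z$ in a neighbourhood of $J$, firm $j$ is short exactly in the calm scenarios and in $j^-$ and $j^+$. The calm losses $q(a)z$ are the largest. Put

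$$\ell^-(z)=\chi^{j^-}z,\qquad\ell^+(z)=\chi^{j^+}(z-\hat c).$$

Then

$$r_j(z;\chi)=\kappa\big[Wq(a)z+w_{k+1}(\ell^-+\ell^+)+(w_k-w_{k+1})\max\{\ell^-,\ell^+\}\big].\tag{10}$$

All rates lie in $[q(0),q(a)]$. Hence

$$|r_j'(z;\chi)-m|\le\kappa(w_k+w_{k+1})\Delta\le2\zeta\qquad(z\in J).\tag{11}$$

**Step 3: all positions lie in $J$.** Let $x$ satisfy the hypothesis of (a). Put $x'=\Psi(x)$ and $t=T(x)$.

If $t>m+S+4\zeta$, then (11) gives $x_j'>S+2\zeta$ for all $j$. Thus $x\ge x^+$, and (4) gives $t\le m+S$, a contradiction.

If $t<m+S-4\zeta$, then $x_j'\le S-2\zeta$ for all $j$. Thus $x\le x^+$ and $t\ge m+S$, again a contradiction.

So $|t-m-S|\le4\zeta$. Applying (11) once more gives $|x_j'-S|\le7\zeta$, and hence $|x_j-S|\le8\zeta\le\rho$. In particular, (9) applies, and $x_j'\ge S/2$.

**Step 4: the equation of one firm.** Put $\xi_j'=(x_j'-S)/\delta$ and $\phi=(t-m-S)/\delta$. By (9),

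$$\chi^{j^-}=q(p_-)-\theta\delta v_j,\qquad\chi^{j^+}=q(p_+).$$

The choice of $\hat c$ then gives

$$\ell^+(x_j')-\ell^-(x_j')=\delta\,(\Delta_0\xi_j'+\theta v_jx_j').\tag{12}$$

Since $x_j'>0$, the number $t-x_j'$ is a subgradient of (10) at $x_j'$. Let $\lambda_j\in[0,1]$ be the weight that this subgradient places on $\ell^-$ in the maximum. Then $\lambda_j=0$ if (12) is positive, and $\lambda_j=1$ if it is negative. The subgradient equals $m-\delta\lambda_j-\delta\beta_jv_j$, where

$$0\le\beta_j:=\kappa\theta\,[w_{k+1}+\lambda_j(w_k-w_{k+1})]\le\frac{\zeta\theta}{\Delta_0}\le\frac\eta{100}.$$

Therefore

$$\xi_j'=\phi+\lambda_j+\beta_jv_j .\tag{13}$$

**Step 5: the premium is nearly constant.** Write $\xi_j=\phi+\lambda_j+e_j$ and $\bar e=\max_j|e_j|$. By (4) and the choice of $a^0$, we have $\phi=\sum_j\mu_j(1-\xi_j)$ with $\mu_j\in[\frac12,1]$. Solving for $\phi$ gives

$$\phi=\frac{\sum_j\mu_j(1-\lambda_j-e_j)}{1+\sum_j\mu_j}.\tag{14}$$

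Thus $|\phi|\le1+\bar e$ and $\|\xi\|\le2+2\bar e$. Since $|v_j|\le\max\{\|\xi\|,1\}$, equation (13) yields

$$\bar e\le\frac\eta{100}(3+2\bar e).$$

It follows that $\bar e\le\eta/25$ and $|\xi_j'|\le3$.

If $|s_j-h_j|>\eta$, then

$$\theta|v_j|x_j'\ge\frac{\theta\eta S}{6}>3\Delta_0,$$

so (12) has the sign of $v_j$. Consequently,

$$s_j>h_j+\eta\ \Rightarrow\ \lambda_j=0,\qquad s_j<h_j-\eta\ \Rightarrow\ \lambda_j=1 .$$

In particular, $\lambda_j=1$ at all $g-N$ added vertices. Equation (14) now gives

$$|\phi|\le\bar e+2N/g\le\bar e+\eta/2 .$$

Hence $|\xi_j-\lambda_j|\le2\bar e+\eta/2\le\eta$ for all $j$. This proves (a).

**Step 6: the converse.** Extend $b$ by ones at the added vertices, and fix $\lambda=b$. This also fixes the numbers $\beta_j$.

The box $\|\xi-b\|\le\eta$ corresponds to positions in $J^g$. By (9), $T$ is affine on $J^g$, so the coefficients $\mu_j$ can be taken constant there.

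Given $\xi$ in the box, put $e_j=\beta_jv_j$, define $\phi$ by (14), and map $\xi$ to $(\phi+b_j+e_j)_j$. Since $|e_j|\le\eta/50$ and $|\phi|\le\eta/50+\eta/2$, this continuous map sends the box to itself. Take a fixed point.

At this point, $\phi=(T(x)-m-S)/\delta$, and (13) holds with $\xi'=\xi$. Also $|s_j-\frac12|\ge\frac12-2\eta>\eta$, with $s_j<\frac12$ exactly when $b_j=1$. By the estimate in Step 5, the sign of (12) agrees with the choice $\lambda_j=b_j$. Thus $T(x)-x_j$ is a subgradient of $r_j$ at $x_j$ for every $j$, and $x=\Psi(x)$. ∎

### 4.3 Hardness and inapproximability

**Theorem 4.3 (Dichotomy).** *Fix $q$, $R$, $\kappa$ and $\alpha$, and consider markets satisfying Assumption 2.1.*

(i) *If $q$ is constant, or if $R=\mathbb E$ and $\kappa L\le1$, then the equilibrium is unique and an $\varepsilon$-equilibrium can be computed in polynomial time.*

(ii) *If $q$ is nonconstant and $R\ne\mathbb E$, then finding an $\varepsilon$-equilibrium is PPAD-complete. It remains hard for $\varepsilon=n^{-10}$, with $n=\Theta(g)$ and all intercepts and capacities of size $O(n)$. Moreover, there are such markets whose equilibrium sets have $2^{\Omega(g)}$ connected components.*

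*Proof.* Part (i) is Proposition 3.3, and membership in PPAD is Proposition 3.1.

For hardness, apply Section 4.2 with $\eta=1/40$ to the network of Lemma 4.1. The mixture $R$ gives some weight $\nu>0$ to a level $\tau>0$. Let $\bar\tau<1$ be its largest level.

Take $n=Cg$, where the constant $C\ge2/\tau$ is a multiple of the denominators of all levels, and let $k=(1-\tau)n$. Then

$$n\ge2g+k,\qquad w_k-w_{k+1}=\frac\nu k,\qquad w_k\le\frac1{(1-\bar\tau)n}.$$

Since $\Delta\le Lg(S+3\rho)$, condition (8) holds when $C$ is large enough.

In this market, $\delta=\Theta(1/n)$ and $a,a^0=O(n)$. For $\varepsilon=n^{-10}$, Lemma 2.3 gives

$$\|x-\Psi(x)\|=O(n^{-5/4}).$$

After increasing $g_0$, this is at most $\eta\delta/100$. Lemmas 4.2(a) and 4.1 then recover a solution of the Pure-Circuit instance.

For the last claim, use $N/2$ disjoint directed 2-cycles with thresholds $1/2$, and take $g=\Theta(N)$. There are $2^{N/2}$ vectors $b$ as in Lemma 4.2(b), and each has an equilibrium near it.

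No equilibrium has $\xi_j=3/4$ at a cycle vertex. Indeed, by Lemma 4.2(a) the partner's signal would be at most $\eta$, which forces $\xi_j\ge1-\eta$. So the equilibria obtained from distinct vectors $b$ lie in distinct components. ∎

The next theorem shows that the constant $1/2$ in Proposition 3.4 is optimal.

**Theorem 4.4 (Sharp threshold).** *Fix $\alpha$, a bounded nonconstant tariff $q$, and $\gamma\in(0,\frac12)$. There is $\kappa_0>0$ such that the following hold for every rational $\kappa\in(0,\kappa_0]$, in markets with $R=\mathrm{CVaR}_{1-1/n}$.*

(i) *It is PPAD-hard to compute a polynomially long list of vectors, one of which is within $(\frac12-\gamma)\kappa\Delta$ of the forward positions of some equilibrium.*

(ii) *There are markets in which $2^{\Omega(g)}$ balls of radius $(\frac12-\gamma)\kappa\Delta$ are needed to cover the forward positions of all equilibria.*

*Proof.* Take $\eta\le\min\{\gamma/2,1/40\}$ with $1/\eta$ an integer. Choose $p_+$ beyond the last breakpoint of $q$. Then $\Delta=\sup q-q(0)$ in all markets of Section 4.2. Choose $p_-$ close enough to the left end of the first increasing piece that $\Delta_0\ge(1-\eta)\Delta$.

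Let $k=1$, $n=2g$ and $\kappa_0=\zeta_0/\Delta$. The weights are $w=(1,0,\dots,0)$, so (8) holds and $\delta=\kappa\Delta_0$. The choice of $\eta$ gives

$$(\tfrac12-\gamma)\kappa\Delta<(\tfrac12-\eta)\delta .\tag{15}$$

For (ii), use the disjoint 2-cycles again. The $2^{N/2}$ equilibria from Lemma 4.2(b) are at pairwise distance at least $(1-2\eta)\delta$. By (15), no ball contains two of them.

For (i), start with the network of Lemma 4.1. For each vertex $j$, add *read-out* vertices with the single input $j$ and thresholds $\eta,2\eta,\dots,1-\eta$. Build the market for this enlarged network.

Suppose that $\tilde x$ is within the stated distance of an equilibrium with signals $\xi$. By Lemma 4.2(a), $\xi$ is an $\eta$-solution. Call a vertex *low* if its entry in $\tilde x$ is below $S+\delta/2$. By (15), a vertex is low if its signal is at most $\eta$, and it is not low if its signal is at least $1-\eta$.

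Thus the read-out of $j$ with threshold $i\eta$ is low if $i\eta<\xi_j-\eta$, and it is not low if $i\eta>\xi_j+\eta$. Let $\hat\xi_j$ be $\eta$ times the number of low read-outs of $j$. Then $\hat\xi_j\in[0,1]$ and

$$|\hat\xi_j-\xi_j|\le2\eta .$$

Since in-degrees are at most two, $\hat\xi$ is a $5\eta$-solution of the original network. As $5\eta<1/6$, Lemma 4.1 converts it into a solution of the Pure-Circuit instance. Given a list, we decode every entry and return one that satisfies all gates. ∎

## 5. Insights for market design

### 5.1 Risk aversion on profits

The difficulty can arise even if the operator imposes no penalty. Let

$$\Pi_j^\omega=p^0x_j+p^\omega(y_j^\omega-x_j)$$

be the profit of firm $j$, and suppose that the firm maximizes

$$(1-\nu)\,\mathbb E\Pi_j-\nu\,\mathrm{CVaR}_\tau(-\Pi_j).\tag{16}$$

For $\nu=0$, this game is covered by Proposition 3.3 with $q\equiv0$.

**Corollary 5.1.** *For all fixed rational $\nu,\tau\in(0,1)$, finding an $n^{-10}$-equilibrium of the single-node market with objectives (16) is PPAD-hard.*

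*Proof.* Use the markets of Theorem 4.3 with $q(p)=p$, $R=\mathrm{CVaR}_\tau$, $\kappa=\nu$ and $\alpha=1-\nu$. Objective (16) is then (1) with the loss $p(x_j-c_j)^+$ replaced by $p(x_j-y_j)$.

Each firm has zero capacity in $k=(1-\tau)n$ scenarios, namely the calm ones and $j^-$. Its $k$ largest losses are therefore nonnegative. In the notation of Lemma 2.2,

$$\mathrm{CVaR}_\tau[p(x-y)]=\mathrm{CVaR}_\tau[(A-y)(x-y)^+]\ge\mathrm{CVaR}_\tau[(A-c)(x-c)^+].$$

Equality holds when $y=\min\{c,(A+x)/2\}$. Indeed, in that case $y^\omega=c^\omega$ if $x\ge c^\omega$, and $y^\omega\ge x$ otherwise.

So (16) is bounded above by the same function $\tilde\pi$, and it equals $\tilde\pi$ at the maximizer. Lemmas 2.2 and 2.3 hold unchanged, and the proof of Theorem 4.3 applies. ∎

### 5.2 Choosing the index

The solution set of a monotone variational inequality is convex. By Theorem 4.3(ii), the equilibrium sets under an indexed CVaR penalty therefore cannot in general be recovered as projections of such solution sets. In addition, unless PPAD admits polynomial-time algorithms, no scheme computes $\varepsilon$-equilibria with effort polynomial in the input size and $1/\varepsilon$.

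Variation of the rate across scenarios is not the cause. The operator may publish a fixed rate $\chi^\omega$ for each scenario, for example from a price forecast. At a single node, the equilibrium is then the unique point $x(\chi)$ of Section 3, which bisection approximates efficiently. Hardness arises when rivals can move the rates, and so change which scenarios lie in a firm's tail.

## 6. Summary

The tractability of the penalty design in [8] depends on keeping the penalty independent of rivals' decisions. Under Assumption 2.1, any indexation to the real-time price, combined with any mixture of CVaRs other than the mean, makes equilibrium computation PPAD-complete at a single node. Over the whole class of markets, $\kappa\Delta/2$ is the exact radius beyond which a short list of points can cover all equilibria.

The lower bounds carry over to networked models that include a single node as a special case. The upper bounds are proved only for the market of Section 2. For a fixed confidence level, our signals have size of order $1/n$, and the sharp constant in Theorem 4.4 uses the level $1-1/n$. We have not classified the case $R=\mathbb E$ with $\kappa L>1$.

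## References

[1] I. Abada, G. de Maere d'Aertrycke, and Y. Smeers, *On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach*, Math. Program. 165 (2017), pp. 5–69.

[2] B. Allaz and J.-L. Vila, *Cournot competition, forward markets and efficiency*, J. Econ. Theory 59 (1993), pp. 1–16.

[3] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, *Pure-Circuit: Strong inapproximability for PPAD*, Proceedings of FOCS, 2022; arXiv:2209.15149.

[4] K. Etessami and M. Yannakakis, *On the complexity of Nash equilibria and other fixed points*, SIAM J. Comput. 39 (2010), pp. 2531–2597.

[5] B. Gangwani and A. Sinha, *Data-driven games with coherent risk measures*, arXiv:2605.19302, 2026.

[6] H. Gérard, V. Leclère, and A. Philpott, *On risk averse competitive equilibrium*, Oper. Res. Lett. 46 (2018), pp. 19–26.

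[7] M. Hajiaghayi and M. Mahdavi, *Sharp complexity thresholds for network Cournot competition*, arXiv:2611.24931, 2026.

[8] A. Kannan, U.V. Shanbhag, and H.M. Kim, *Addressing supply-side risk in uncertain power markets: stochastic Nash models, scalable algorithms and error analysis*, Optim. Methods Softw. 28 (2013), pp. 1095–1138.

[9] J.-S. Pang, S. Sen, and U.V. Shanbhag, *Two-stage non-cooperative games with risk-averse players*, Math. Program. 165 (2017), pp. 235–290.

[10] C. Papadimitriou and B. Peng, *Public goods games in directed networks*, Proceedings of the ACM Conference on Economics and Computation, 2021; arXiv:2106.00718.

[11] C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and M. Zampetakis, *The computational complexity of multi-agent concave games and Kakutani fixed points*, Proceedings of the ACM Conference on Economics and Computation, 2023.

[12] R.T. Rockafellar and S. Uryasev, *Optimization of conditional value-at-risk*, J. Risk 2 (2000), pp. 21–41.
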